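\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[left=2.2cm,right=2.2cm,top=2cm,bottom=2cm]{geometry}
\usepackage{hyperref}

\newcommand{\D}{{\mathop{}\!\mathrm{d}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\ab}{{\mathbf{a}}}
\newcommand{\Pt}{\PP^{\operatorname{true}}}
\newcommand{\Vt}{V^{\operatorname{true}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar\varepsilon}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\newtheorem{asu}[thm]{Assumption}
\newtheorem{sasu}[thm]{Standing Assumption}

\title[Robust and Non-Robust Values for Arbitrary Lipschitz Kernels]{Sharp Bounds between Robust and Non-Robust Values of Markov Decision Problems with Arbitrary Lipschitz Kernels}
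\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We compare the value of a Markov decision problem with the value of its robust counterpart over a Wasserstein-ball of radius $\eps$. Neufeld and Sester bounded the difference linearly in $\eps$ when the discount factor $\alpha$ and the Lipschitz constant $L_P$ of the true kernel satisfy $\alpha L_P<1$. For bounded rewards we remove this restriction and determine the largest possible difference exactly. If $\alpha L_P>1$, it is of the order of a fractional power of $\eps$. Our main finding is that this loss of a power disappears for kernels with uniformly integrable densities, even though no smoothness of the densities is assumed. For finitely many actions and densities bounded in $L^2$ we prove the dimension-free bound
\[
\eps\,(\alpha L_P)^{(2+o(1))\log(1/\eps)/\log\log(1/\eps)}.
\]
For compact action sets, the constant $2$ becomes $\max\{2,s\}$, where $s$ is a covering exponent. These constants are optimal.

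\medskip\noindent
\textbf{Keywords:} Markov Decision Process, Wasserstein Uncertainty, Distributionally Robust Optimization, Regularization by Noise
\end{abstract}

\maketitle

\section{Introduction}

In a Markov decision problem an agent steers a random state through her actions so as to maximize the expected sum of discounted rewards, see, e.g., \cite{BR}. The transition kernel of the state usually has to be estimated. A cautious agent therefore optimizes against the least favourable kernel within Wasserstein distance $\eps$ of her estimate, see \cite{NSS} and the references given there. This lowers the value of the problem from $\Vt$, the value under the true kernel, to a robust value $V$.

The subject of this note is the size of $\Vt-V$. Suppose that the true kernel belongs to the ball and is $L_P$-Lipschitz, that the reward is $L_r$-Lipschitz, and that $\alpha L_P<1$, where $\alpha$ is the discount factor. Under these and some technical conditions, Neufeld and Sester \cite[Theorem~3.1]{NS} proved
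\begin{equation}\label{eq_NS}
0\le \Vt-V\le 2L_r\eps(1+\alpha)\sum_{i=0}^\infty\alpha^i\sum_{j=0}^iL_P^j
=\frac{2(1+\alpha)L_r\eps}{1-\alpha}\sum_{j=0}^\infty(\alpha L_P)^j .
\end{equation}
The factor $2$ can be omitted if the ball is centered at the true kernel. For $\alpha$ close to one, the condition $\alpha L_P<1$ allows almost no expansion in the dynamics. Without it the series diverges.

The same condition appears throughout the related literature. The dependence of values on the kernel was studied in \cite{Muller}, and Lipschitz continuity of value functions in \cite{Hinderer}. Linear Wasserstein bounds are given in \cite[Theorem~2]{AML} and \cite[Theorem~2.4]{ZSY}. The latter needs a Lipschitz value function, which is obtained there from $\alpha L_P<1$. If $\alpha L_P>1$, value functions are in general only H\"older continuous, with exponent $\log(1/\alpha)/\log L_P$, see \cite{BS}, \cite{MMR} and \cite[Corollary~3]{HP}. Gaussian noise restores differentiability \cite[Proposition~4]{HP}, but that argument differentiates the transition density. Wang and Blanchet \cite[Theorem~1]{WB} show that the \emph{robust} value function is Lipschitz for every $L_P$, with a constant of order $1/\eps$. This gives no rate for $\Vt-V$. First-order expansions in the radius over a finite horizon can be found in \cite{BW}.

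Theorem~\ref{thm_main} extends \eqref{eq_NS} to all values of $L_P$ when the reward is bounded. Its first part gives the exact worst case and contains \eqref{eq_NS}. For $\alpha L_P>1$ this worst case has the H\"older order that \cite{HP} suggests, so any better rate needs a further hypothesis. The other two parts are the main contribution. They show that \emph{integrability} of the transition densities, together with a condition on the actions that is void for finite action sets, gives the rate $\eps^{1-o(1)}$ \emph{for every $\alpha$ and $L_P$}. For finitely many actions and densities bounded in $L^2$, the divergent series in \eqref{eq_NS} can be cut off after about $n$ terms at a cost of $n^{-(1/2-o(1))n}$. This cost depends neither on $L_P$ nor on the dimension of the state space. Theorem~\ref{thm_sharp} shows that the resulting rate is optimal, including the constant in its exponent.

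The proof projects $\Vt$ in $L^2$ onto growing sets of Lipschitz functions and shows that the residuals are almost orthogonal. The way we exploit this, through a Bessel inequality and the arithmetic-geometric mean inequality, is borrowed from the theory of superlinear convergence of Krylov methods for linear equations \cite{Winther}, \cite{Moret}, \cite{Karatson}. For linear operators, the principle that compactness leads to H\"older stability with exponents close to one is also familiar from \cite{KL}. Those results do not cover the nonlinear Bellman operator.

Section~\ref{sec_setting} describes the model, Section~\ref{sec_main} states the results, and Section~\ref{sec_proofs} contains the proofs.

\section{Setting}\label{sec_setting}

We use the framework of \cite{NS}, with weaker standing assumptions.

\subsection{Setting}
Fix a closed state space $\X\subseteq\R^d$, a compact action set $A\subseteq\R^m$, a discount factor $\alpha\in(0,1)$, an order $q\in\N$ and a radius $\eps>0$. Let $\mathcal M_1^q(\X)$ be the set of Borel probability measures on $\X$ with finite $q$-th moment. Let $d_{W_q}$ be the $q$-Wasserstein distance for the Euclidean norm $\|\cdot\|$, and recall that $d_{W_1}\le d_{W_q}$. Given a center $\widehat\PP:\X\times A\to\mathcal M_1^q(\X)$, the ambiguity set is
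\[
\mathcal P(x,a):=\big\{\QQ\in\mathcal M_1^q(\X)\ \big|\ d_{W_q}(\QQ,\widehat\PP(x,a))\le\eps\big\}.
\]
A policy is a sequence $\ab=(a_t)_{t\in\N_0}$ of Borel maps from $\X$ to $A$, and $\mathcal A$ is the set of policies. Let $(X_t)_{t\in\N_0}$ be the canonical process on $\X^{\N_0}$. We write $\mathfrak P_{x,\ab}$ for the set of laws $\delta_x\otimes\PP_0\otimes\PP_1\otimes\cdots$ built from Borel kernels with $\PP_t(y)\in\mathcal P(y,a_t(y))$ for all $t$ and $y$.

\subsection{Problem Formulation and Standing Assumptions}

\begin{sasu}[Reward function]\label{asu_r}
The reward $r:\X\times A\times\X\to\R$ is continuous. There are $L_r>0$ and $M\in(0,\infty]$ such that $\sup r-\inf r\le M$ and
\[
|r(x,a,y)-r(x',a,y')|\le L_r\big(\|x-x'\|+\|y-y'\|\big)\qquad\text{for all }x,x',y,y'\in\X,\ a\in A.
\]
\end{sasu}

\begin{sasu}[True kernel]\label{asu_p}
The map $\Pt:\X\times A\to\mathcal M_1^q(\X)$ is $d_{W_1}$-continuous, and $\Pt(x,a)\in\mathcal P(x,a)$ for all $(x,a)$. There is $L_P\ge0$ such that
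\[
d_{W_1}\big(\Pt(x,a),\Pt(x',a)\big)\le L_P\|x-x'\|\qquad\text{for all }x,x'\in\X,\ a\in A.
\]
We require $\alpha L_P<1$ only if $M=\infty$.
\end{sasu}

The last requirement keeps the values finite. Both assumptions follow from those of \cite{NS}. Let $\Pt_{x,\ab}\in\mathfrak P_{x,\ab}$ be the law generated by the true kernel. The two value functions are
\[
V(x):=\sup_{\ab\in\mathcal A}\inf_{\PP\in\mathfrak P_{x,\ab}}\E_\PP[G^\ab],\qquad
\Vt(x):=\sup_{\ab\in\mathcal A}\E_{\Pt_{x,\ab}}[G^\ab],\qquad
G^\ab:=\sum_{t=0}^\infty\alpha^tr(X_t,a_t(X_t),X_{t+1}).
\]
Clearly $V\le\Vt$. We put
\[
\Delta:=\sup_{x\in\X}\big(\Vt(x)-V(x)\big),\qquad
\beps:=\eps+\sup_{x,a}d_{W_1}\big(\Pt(x,a),\widehat\PP(x,a)\big)\in[\eps,2\eps].
\]
Thus $\beps=\eps$ if $\widehat\PP=\Pt$, and in all cases
\begin{equation}\label{eq_beps}
d_{W_1}\big(\QQ,\Pt(x,a)\big)\le\beps\qquad\text{for all }\QQ\in\mathcal P(x,a).
\end{equation}

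The next two assumptions are imposed only where stated. In both, $\mu$ is an arbitrary probability measure on $\X$ with respect to which every $\Pt(x,a)$ has a density $p_{x,a}$.

\begin{asu}[Uniformly integrable densities]\label{asu_ui}~
\begin{itemize}
\item[(i)] $\tau(R):=\sup_{x,a}\int(p_{x,a}-R)^+\D\mu\to0$ as $R\to\infty$.
\item[(ii)] For each $x\in\X$, the set $\{p_{x,a}\mid a\in A\}$ is totally bounded in $L^1(\mu)$.
\end{itemize}
\end{asu}

\begin{asu}[Square integrable densities]\label{asu_l2}
There are $\rho\ge1$, $K\ge1$ and $s\ge0$ with the following properties.
\begin{itemize}
\item[(i)] $\|p_{x,a}\|_{L^2(\mu)}\le\rho$ for all $(x,a)$.
\item[(ii)] For each $x\in\X$ and $\eta\in(0,1]$, the set $\{p_{x,a}\mid a\in A\}$ is covered by at most $K\eta^{-s}$ closed balls of radius $\eta\rho$ in $L^2(\mu)$.
\end{itemize}
\end{asu}

Neither assumption says anything about the continuity of $p_{x,a}(y)$ in $x$ or $y$. If $A$ is finite, then in both assumptions condition (ii) is automatic, with $K=|A|$ and $s=0$ in the second. If $a\mapsto p_{x,a}\in L^2(\mu)$ is Lipschitz uniformly in $x$, one may take $s=m$.

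\section{Main Results}\label{sec_main}

For small $\eps$ we write $\Lambda(\eps):=\log(1/\eps)/\log\log(1/\eps)$. We also set $s_*:=\max\{2,s\}$.

\begin{thm}\label{thm_main}
Suppose that Assumptions~\ref{asu_r} and~\ref{asu_p} hold.
\begin{itemize}
\item[(i)] With $\eps_t:=\beps\sum_{j=0}^{t-1}L_P^j$, we have
\begin{equation}\label{eq_exact}
\Delta\le\sum_{t=0}^\infty\alpha^t\min\big\{M,\ L_r(\eps_t+\eps_{t+1})\big\}<\infty.
\end{equation}
\item[(ii)] Let $\alpha L_P\ge1$ and let Assumption~\ref{asu_ui} hold. Then for every $\beta\in(0,1)$ there is a constant $C$, independent of $\eps$, $q$ and $\widehat\PP$, such that $\Delta\le C\eps^\beta$.
\item[(iii)] Let $\alpha L_P\ge1$ and let Assumption~\ref{asu_l2} hold. Then for every $n\in\N$
\begin{equation}\label{eq_main}
\Delta\le\frac{(1+\alpha)L_r\beps}{1-\alpha}\sum_{j=0}^{n+1}(\alpha L_P)^j+\frac{\rho M}{(1-\alpha)^2}\,(\omega_n)^n,
\qquad
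\omega_n:=8\rho\sqrt{\frac K{1-\alpha}}\;\frac{(\log(3n\rho))^{3/2}}{n^{1/s_*}}.
\end{equation}
Consequently, as $\eps\downarrow0$,
\begin{equation}\label{eq_rate}
\Delta\le\eps\,(\alpha L_P)^{(s_*+o(1))\Lambda(\eps)}\quad\text{if }\alpha L_P>1,
\qquad
\Delta=O\big(\eps\Lambda(\eps)\big)\quad\text{if }\alpha L_P=1.
\end{equation}
The terms $o(1)$ and $O(\cdot)$ depend only on $\alpha,L_r,L_P,M,\rho,K$ and $s$.
\end{itemize}
\end{thm}

If we drop $M$ from the minimum, the right-hand side of \eqref{eq_exact} becomes $(1+\alpha)L_r\beps\sum_i\alpha^i\sum_{j\le i}L_P^j$. Hence (i) contains both parts of \cite[Theorem~3.1]{NS}. For $\alpha L_P>1$ the right-hand side of \eqref{eq_exact} has order $\eps^{\log(1/\alpha)/\log L_P}$, and for $\alpha L_P=1$ it has order $\eps\log(1/\eps)$. For instance, $\alpha=0.99$ and $L_P=2$ give an exponent below $0.015$, which (ii) and (iii) raise to $1-o(1)$. This gain concerns small $\eps$, and we have not optimized the constants in $\omega_n$.

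The second theorem shows that \eqref{eq_exact} and \eqref{eq_rate} are optimal. By a \emph{model} we mean a choice of $\X,A,r,\Pt,\widehat\PP$ satisfying the standing assumptions with the given constants.

\begin{thm}\label{thm_sharp}
Let $q,\alpha,L_r,L_P$ and $M<\infty$ be given, as well as $\rho>1$, $K\ge1$ and $s\ge0$.
\begin{itemize}
\item[(i)] For all $\eps>0$ and $\beps\in[\eps,2\eps]$ there is a model with $d=1$ and one action in which $\Delta$ equals the series in \eqref{eq_exact}.
\item[(ii)] If $\alpha L_P>1$, there is a model satisfying Assumption~\ref{asu_l2} in which, for every $x\in\X$,
\[
\Vt(x)-V(x)=\eps\,(\alpha L_P)^{(s_*+o(1))\Lambda(\eps)}\qquad\text{as }\eps\downarrow0.
\]
If $\alpha L_P=1$, there is a model satisfying Assumption~\ref{asu_l2} with $\limsup_{\eps\downarrow0}\Delta/(\eps\Lambda(\eps))>0$.
\item[(iii)] If $\alpha L_P>1$, there are $\beta<1$ and a model with $p_{x,a}\le\rho$ for all $(x,a)$ such that $\Delta\ge\eps^\beta$ for all small $\eps$. Thus condition (ii) cannot be removed from Assumption~\ref{asu_ui} or from Assumption~\ref{asu_l2}.
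\end{itemize}
The models in (ii) and (iii) do not depend on $\eps$. They have a compact state space $\X\subseteq\R$ and $\widehat\PP=\Pt$.
\end{thm}

Letting $M\to\infty$ in (i) shows that the constant in \eqref{eq_NS} cannot be lowered.

\begin{rem}
Assumption~\ref{asu_ui}(i) holds if the relative entropies of the measures $\Pt(x,a)$ with respect to $\mu$ are bounded. It also holds if $\X$ is compact and $\Pt$ is strong Feller, i.e., $z\mapsto\Pt(z)(B)$ is continuous on $\X\times A$ for each Borel set $B$. To see this, take $\mu=\sum_{i\ge1}2^{-i}\Pt(z_i)$ for a dense sequence $(z_i)$. If sets $B_n$ decrease to a $\mu$-null set $B$, then $\Pt(\cdot)(B)=0$ by continuity, and Dini's theorem gives $\sup_z\Pt(z)(B_n)\to0$. This is equivalent to uniform integrability. So for compact $\X$ and finite $A$, every strong Feller kernel satisfying Assumption~\ref{asu_p} has $\Delta\le\eps^{1-o(1)}$.
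\end{rem}

In \cite{NS} the true kernel is assumed to be Lipschitz for $d_{W_q}$, not only for $d_{W_1}$. The following example shows that for $s\le2$, and so for finite action sets, this does not improve the dimension-free rate.

\begin{exa}[Gaussian Chain]
Let $\alpha L_P>1$, $M<\infty$, $\rho>1$ and $\gamma:=\min\{1,\sqrt{2\log\rho}\}$. Take $\X=\R^d$, a single action, and
\[
R:=1+\sqrt{2\log(4d)},\qquad\theta:=\frac{\gamma}{L_PR\sqrt d},\qquad\ell_k:=\frac{M\theta^{k-1}}{2L_rR}.
\]
Let $\psi_k$ be the projection of $\R$ onto $[-R\ell_k,R\ell_k]$. The reward is $L_r\psi_1(x^1)$, and $\widehat\PP=\Pt$ is given by
\[
X_{t+1}^k=L_P\psi_{k+1}(X_t^{k+1})+\ell_k\xi_{t+1}^k\quad(k<d),\qquad X_{t+1}^d=\ell_d\xi_{t+1}^d,
\]
with independent standard normal variables $\xi_t^k$. The drift is $L_P$-Lipschitz, so the kernel is $L_P$-Lipschitz for every $d_{W_q}$. The $k$-th coordinate of the drift is at most $\gamma\ell_k/\sqrt d$ in absolute value. Hence, if $\mu$ is the law of the noise, then $\|p_{x,a}\|_{L^2(\mu)}^2\le e^{\gamma^2}\le\rho^2$.

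Let $\eps\le\ell_d$. Subtracting $\eps$ from $X_1^d$ is an admissible perturbation. Drive the original and the perturbed path by the same noise. By monotonicity, the perturbed path lies below the original one in every coordinate. With probability at least $1-2de^{-(R-1)^2/2}=1/2$ we have $|\xi_t^{d+1-t}|\le R-1$ for $t=1,\dots,d$. On this event the relevant projections act as the identity on both paths, so the two values of $X_t^{d+1-t}$ differ by $L_P^{t-1}\eps$. Considering the reward at time $d$, we obtain
\[
\Delta\ge\frac{L_r}{2L_P}\,\eps\,(\alpha L_P)^d.
\]
Since $\log(1/\ell_d)=(\frac12+o(1))\,d\log d$, we may take $d=(2+o(1))\Lambda(\eps)$. This matches \eqref{eq_rate}.
\end{exa}

\section{Proof of the main results}\label{sec_proofs}

Section~\ref{sec_aux} reduces the upper bounds to the approximation of $\Vt$ by Lipschitz functions and estimates the approximation error. The theorems are proved in Sections~\ref{sec_proof_main} and~\ref{sec_proof_sharp}. We abbreviate $U:=\Vt$ and $L:=L_P$.

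\subsection{Auxiliary Results}\label{sec_aux}
Let $\CC$ consist of the continuous functions on $\X$ that are bounded (if $M<\infty$) or of at most linear growth (if $M=\infty$). For $v\in\CC$ put
\[
\T v(x):=\max_{a\in A}\int\big(r(x,a,y)+\alpha v(y)\big)\,\Pt(x,a)(\D y).
\]
We use the classical dynamic programming theorem for contracting, continuous models with compact action set, see \cite[Section~7.3]{BR}. It states that $\T$ maps $\CC$ to itself, that $U$ is its unique fixed point in $\CC$, that $\T^n0\to U$ pointwise, and that the maximum defining $\T U$ is attained by a Borel map $a^*:\X\to A$.

For $M<\infty$ this applies directly. For $M=\infty$, Assumption~\ref{asu_p} and \eqref{eq_beps} give a constant $c$ with $\int\|y\|\,\QQ(\D y)\le c+L\|x\|$ for all $\QQ\in\mathcal P(x,a)$. Hence the model is contracting for the weight $R+\|x\|$, with modulus $\alpha\max\{1+c/R,L\}$, which is below one for large $R$. The same estimate shows that $\sum_t\alpha^t\E_\PP\|X_t\|<\infty$ for every $\PP\in\mathfrak P_{x,\ab}$.

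We need two elementary properties of $\T$. First,
\begin{equation}\label{eq_Tdiff}
|\T v(x)-\T v'(x)|\le\alpha\sup_{a\in A}\Big|\int(v-v')\D\Pt(x,a)\Big|.
\end{equation}
Second, if $v$ is $\lambda$-Lipschitz, then $\T v$ is Lipschitz with constant $L_r+L(L_r+\alpha\lambda)$. So if we define
\[
\lambda_k:=L_r(1+L)\sum_{j=0}^{k-1}(\alpha L)^j,\qquad\CC_k:=\{g\in\CC\mid g\text{ is }\lambda_k\text{-Lipschitz}\},\qquad k\in\N_0,
\]
then
\begin{equation}\label{eq_Ck}
\T\CC_k\subseteq\CC_{k+1},\qquad L_r+\alpha\lambda_k\le(1+\alpha)L_r\sum_{j=0}^k(\alpha L)^j.
\end{equation}

The first lemma is a standard verification argument, compare \cite[Theorem~2.4]{ZSY}.

\begin{lem}\label{lem_ver}~
\begin{itemize}
\item[(i)] Let $w$ be a bounded Borel function or an element of $\CC$, let $\pi:\X\to A$ be Borel, and let $\eta\ge0$. Suppose that
\[
\int\big(r(x,\pi(x),y)+\alpha w(y)\big)\,\QQ(\D y)\ge w(x)-\eta\qquad\text{for all }x\in\X,\ \QQ\in\mathcal P(x,\pi(x)).
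\]
Then $V\ge w-\eta/(1-\alpha)$.
\item[(ii)] Every $\lambda$-Lipschitz function $g$ satisfies $(1-\alpha)\Delta\le\beps(L_r+\alpha\lambda)+2\|U-g\|_\infty$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Let $\ab=(\pi,\pi,\dots)$ and $\PP\in\mathfrak P_{x,\ab}$. Then
\[
\E_\PP\, r(X_t,\pi(X_t),X_{t+1})\ge\E_\PP\, w(X_t)-\alpha\E_\PP\, w(X_{t+1})-\eta .
\]
Multiply by $\alpha^t$, sum over $t$, and use $\alpha^t\E_\PP|w(X_t)|\to0$.

(ii) The function $r(x,a,\cdot)+\alpha U$ is within $\|U-g\|_\infty$ of an $(L_r+\alpha\lambda)$-Lipschitz function. By \eqref{eq_beps}, its integrals under $\QQ\in\mathcal P(x,a)$ and under $\Pt(x,a)$ differ by at most $\eta:=\beps(L_r+\alpha\lambda)+2\|U-g\|_\infty$. Apply (i) with $w=U$ and $\pi=a^*$.
\end{proof}

For the rest of Section~\ref{sec_aux} let $\alpha L\ge1$, so that $M<\infty$. Let $\mu$ be a probability measure on $\X$, and write $\langle f,g\rangle:=\int fg\D\mu$ and $\|\cdot\|_2$ for the norm of $L^2(\mu)$. Define
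\[
e_k:=\inf_{g\in\CC_k}\|U-g\|_2,\qquad E_k:=\inf_{g\in\CC_k}\|U-g\|_\infty.
\]
Both sequences are nonincreasing. Since $\CC_0$ consists of the constants, and by \eqref{eq_Tdiff} and \eqref{eq_Ck},
\begin{equation}\label{eq_E}
e_k\le E_k,\qquad E_0\le\frac M{2(1-\alpha)},\qquad E_{k+1}\le\alpha E_k.
\end{equation}
Our aim is to improve this geometric decay to a faster one.

\begin{lem}\label{lem_proj}
There are $v_k\in\CC_k$, $k\in\N_0$, whose residuals $f_k:=U-v_k$ satisfy $\|f_k\|_2=e_k$, $\|f_k\|_\infty\le2E_k$, and
\begin{equation}\label{eq_orth}
0\le\langle f_k,f_j\rangle\le3n\,e_ke_{k-1}\qquad\text{whenever }0\le j<k\le n.
\end{equation}
\end{lem}

\begin{proof}
A minimizing sequence for $e_k$ or for $E_k$ can be truncated at $\pm\|U\|_\infty$. By the Arzel\`a--Ascoli theorem it then has a subsequence converging pointwise to an element of $\CC_k$. Hence both infima are attained, say by $v$ and by $\tilde g$, respectively. Put
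\[
v_k:=\max\big\{\tilde g-E_k,\ \min\{v,\tilde g+E_k\}\big\}\in\CC_k.
\]
Since $\tilde g-E_k\le U\le\tilde g+E_k$, we have $|U-v_k|\le\min\{|U-v|,2E_k\}$ pointwise. This gives the two statements on the norms.

The set $\CC_k$ is convex and $v_k$ minimizes the $L^2$-distance to $U$ over it. Therefore
\begin{equation}\label{eq_vi}
\langle f_k,g-v_k\rangle\le0\qquad\text{for all }g\in\CC_k.
\end{equation}
The choice $g=v_j$ gives $\langle f_k,f_j\rangle\ge e_k^2\ge0$.

For the upper bound we extrapolate. Since $\alpha L\ge1$, the sequence $(\lambda_i/i)_{i\ge1}$ is nondecreasing. Together with $\lambda_0=0$, this gives $(1+1/n)\lambda_{k-1}\le\lambda_k$. Both $v_{k-1}$ and $v_j$ are $\lambda_{k-1}$-Lipschitz, and so
\[
g:=v_{k-1}+\tfrac1{2n}(v_{k-1}-v_j)\in\CC_k.
\]
For this function, $2n(g-v_k)=2nf_k-(2n+1)f_{k-1}+f_j$. Thus \eqref{eq_vi} yields
\[
\langle f_k,f_j\rangle\le(2n+1)\langle f_k,f_{k-1}\rangle\le3n\,e_ke_{k-1}.\qedhere
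\]
\end{proof}

\begin{lem}\label{lem_bessel}
Let $n\in\N$ and $\rho\ge1$. Let $\nu_0,\dots,\nu_{n-1}>0$ satisfy $e_k\le\nu_k\le\rho\alpha^{k-j}\nu_j$ for $0\le j\le k<n$, and put $u_k:=f_k/\nu_k$. Then
\[
\sum_{k=0}^{n-1}\langle h,u_k\rangle^2\le B_n\|h\|_2^2\quad\text{for all }h\in L^2(\mu),\qquad\text{where }B_n:=\frac{7\log(3n\rho)}{1-\alpha}.
\]
\end{lem}

\begin{proof}
Write $N:=3n\rho$. We have $\|u_k\|_2\le1$, and \eqref{eq_orth} gives
\[
0\le\langle u_k,u_j\rangle\le\min\{1,N\alpha^{k-j-1}\}\qquad\text{for }j<k.
\]
Splitting the sum at $i=\lceil\log N/\log(1/\alpha)\rceil$ shows that $\sum_{i\ge0}\min\{1,N\alpha^i\}\le(2+\log N)/(1-\alpha)$. Each row sum of the Gram matrix of $u_0,\dots,u_{n-1}$ is therefore at most $(5+2\log N)/(1-\alpha)\le B_n$. So its largest eigenvalue is at most $B_n$. This eigenvalue is the squared norm of the map $h\mapsto(\langle h,u_k\rangle)_{k<n}\in\R^n$.
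\end{proof}

\begin{lem}\label{lem_l2}
Under Assumption~\ref{asu_l2} we have $E_{n+1}\le\rho\,e_0\,(\omega_n)^n$ for all $n\in\N$.
\end{lem}

\begin{proof}
By \eqref{eq_Tdiff}, \eqref{eq_Ck} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq_smooth}
E_{j+1}\le\|\T U-\T v_j\|_\infty\le\alpha\rho\,e_j.
\end{equation}
It thus suffices to prove $e_n\le e_0(\omega_n)^n$, and we may assume $e_n>0$. By \eqref{eq_E} and \eqref{eq_smooth} we have $e_k\le\rho\alpha^{k-j}e_j$ for $j\le k$. So Lemma~\ref{lem_bessel} applies with $\nu_k=e_k$. We claim that
\begin{equation}\label{eq_chain}
\Big(\frac1n\sum_{k=0}^{n-1}\sup_{a\in A}\langle p_{x,a},u_k\rangle^2\Big)^{1/2}\le\omega_n\qquad\text{for every }x\in\X.
\end{equation}

We prove this by the usual chaining argument. Fix $x$ and let $F:=\{p_{x,a}\mid a\in A\}$. Put $F_0:=\{0\}$. For $i\ge1$ let $F_i$ consist of the centers of at most $K2^{is}$ balls of radius $\rho2^{-i}$ which cover $F$ and each of which meets $F$. For each $h\in F_i$ we can then choose $h^-\in F_{i-1}$ with $\|h-h^-\|_2\le3\rho2^{-i}$. Let $J:=\lfloor(\log_2n)/s_*\rfloor$. Approximating $p\in F$ by an element of $F_J$ and following the maps $h\mapsto h^-$ down to $0$, we find
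\[
\sup_{p\in F}|\langle p,u_k\rangle|\le\rho2^{-J}+\sum_{i=1}^J\Big(\sum_{h\in F_i}\langle h-h^-,u_k\rangle^2\Big)^{1/2}.
\]
By Minkowski's inequality and Lemma~\ref{lem_bessel}, the left-hand side of \eqref{eq_chain} is at most
\[
\rho2^{-J}+3\rho\sqrt{\frac{KB_n}n}\sum_{i=1}^J2^{i(s/2-1)}\le\rho\,n^{-1/s_*}\big(2+3J\sqrt{KB_n}\big).
\]
Here we used $2^{i(s/2-1)}\le2^{J(s_*/2-1)}\le n^{1/2-1/s_*}$. Since $3\sqrt7\,J\le6\log n$, the claim follows.

Now $\T v_k\in\CC_{k+1}$, so $e_{k+1}\le\|U-\T v_k\|_2$. Moreover, \eqref{eq_Tdiff} gives $|U(x)-\T v_k(x)|\le e_k\sup_a|\langle p_{x,a},u_k\rangle|$. The arithmetic-geometric mean inequality and \eqref{eq_chain} therefore yield
\[
\Big(\frac{e_n}{e_0}\Big)^{2/n}\le\frac1n\sum_{k=0}^{n-1}\frac{e_{k+1}^2}{e_k^2}
\le\int\frac1n\sum_{k=0}^{n-1}\frac{|U-\T v_k|^2}{e_k^2}\D\mu\le\omega_n^2.\qedhere
\]
\end{proof}

\begin{lem}\label{lem_ui}
Under Assumption~\ref{asu_ui} we have $E_n^{1/n}\to0$.
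\end{lem}

\begin{proof}
We may assume that all $E_k$ are positive. By \eqref{eq_E}, Lemma~\ref{lem_bessel} applies for every $n$ with $\nu_k=2E_k$ and $\rho=1$. With this choice, $\|u_k\|_\infty\le1$. By \eqref{eq_Tdiff}, the continuous functions $H_k:=|U-\T v_k|/(2E_k)$ satisfy
\[
H_k(x)\le\sup_{a\in A}|\langle p_{x,a},u_k\rangle|\le1.
\]
Fix $x$ and $\eta>0$. By Assumption~\ref{asu_ui}(ii) there are $h_1,\dots,h_N\in L^2(\mu)$ such that each $p_{x,a}$ is within $L^1$-distance $\eta$ of one of them. Lemma~\ref{lem_bessel} and the Cauchy--Schwarz inequality give
\[
\frac1n\sum_{k=0}^{n-1}H_k(x)\le\eta+\sqrt{\frac{B_n}n}\sum_{i=1}^N\|h_i\|_2.
\]
Hence $\frac1n\sum_{k<n}H_k\to0$ pointwise. By dominated convergence, $\frac1n\sum_{k<n}\int H_k\D\mu\to0$.

Applying $\T$ once more, we obtain for every $R>0$
\[
E_{k+2}\le\|\T U-\T^2v_k\|_\infty\le2E_k\sup_{x,a}\langle p_{x,a},H_k\rangle\le2E_k\Big(\tau(R)+R\int H_k\D\mu\Big).
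\]
Letting first $n\to\infty$ and then $R\to\infty$ shows that $\frac1n\sum_{k<n}E_{k+2}/E_k\to0$. The corresponding geometric mean $\big(E_nE_{n+1}/(E_0E_1)\big)^{1/n}$ then tends to zero as well. As $E_{n+1}\le E_n$, the assertion follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm_main}}\label{sec_proof_main}

(i) If $M=\infty$, then $U=\lim_n\T^n0$ is Lipschitz with constant $L_r(1+L)/(1-\alpha L)$. Lemma~\ref{lem_ver}(ii) with $g=U$ gives
\[
\Delta\le\frac{(1+\alpha)L_r\beps}{(1-\alpha)(1-\alpha L)},
\]
which is \eqref{eq_exact} in this case.

Let now $M<\infty$. For $h\ge0$ put $\phi(h):=Lh+\beps$ and
\[
\Phi(h):=\sum_{t=0}^\infty\alpha^t\min\big\{M,\ L_r\big(\phi^t(h)+\phi^{t+1}(h)\big)\big\},
\]
where $\phi^t$ is the $t$-th iterate of $\phi$. The function $\Phi$ is bounded, continuous, nondecreasing and concave. Its value $\Phi(0)$ is the series in \eqref{eq_exact}, and
\begin{equation}\label{eq_Phi}
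\Phi(h)=\min\{M,L_r(h+\phi(h))\}+\alpha\Phi(\phi(h)).
\end{equation}
Let $(z_i)$ be a dense sequence in $\X$ and consider the sup-convolution
\[
w(x):=\sup_i\big\{U(z_i)-\Phi(\|x-z_i\|)\big\}.
\]
It is bounded and Borel, and $w\ge U-\Phi(0)$ by continuity. Given $\eta>0$, let $z(x)$ be the first $z_i$ with $U(z_i)-\Phi(\|x-z_i\|)>w(x)-\eta$. Then $\pi(x):=a^*(z(x))$ is Borel.

Fix $x$, write $z=z(x)$, $a=\pi(x)$ and $h=\|x-z\|$, and let $\QQ\in\mathcal P(x,a)$. By \eqref{eq_beps} and Assumption~\ref{asu_p} there are random variables $Y\sim\QQ$ and $Z\sim\Pt(z,a)$ such that $D:=\|Y-Z\|$ has mean at most $\phi(h)$. Pointwise,
\[
r(x,a,Y)+\alpha w(Y)\ge r(z,a,Z)+\alpha U(Z)-\min\{M,L_r(h+D)\}-\alpha\Phi(D).
\]
By Jensen's inequality and \eqref{eq_Phi}, the right-hand side has mean at least $U(z)-\Phi(h)>w(x)-\eta$. Lemma~\ref{lem_ver}(i) gives $V\ge U-\Phi(0)-\eta/(1-\alpha)$. Now let $\eta\downarrow0$.

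\medskip
(ii) Lemma~\ref{lem_ver}(ii) and \eqref{eq_Ck} give, for all $k\in\N_0$,
\begin{equation}\label{eq_reduction}
\Delta\le\frac{(1+\alpha)L_r\beps}{1-\alpha}\sum_{j=0}^k(\alpha L)^j+\frac{2E_k}{1-\alpha}.
\end{equation}
Choose $\gamma>0$ with $\gamma\log(\alpha L)<1-\beta$ and take $k=\lceil\gamma\log(1/\eps)\rceil$. The first term is then $O(\eps^\beta)$. By Lemma~\ref{lem_ui} we have $E_k\le\exp(-k/\gamma)\le\eps$ for small $\eps$. The numbers $E_k$ do not depend on $\eps$, $q$ or $\widehat\PP$. For the remaining values of $\eps$, use $\Delta\le M/(1-\alpha)$.

\medskip
(iii) Inequality \eqref{eq_main} follows from \eqref{eq_reduction} with $k=n+1$, Lemma~\ref{lem_l2} and \eqref{eq_E}. To obtain \eqref{eq_rate}, fix $\gamma>0$ and take $n=\lceil(s_*+\gamma)\Lambda(\eps)\rceil$. Then
\[
-n\log\omega_n=\frac{1+o(1)}{s_*}\,n\log n=\Big(\frac{s_*+\gamma}{s_*}+o(1)\Big)\log\frac1\eps,
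\]
so $(\omega_n)^n\le\eps$ for small $\eps$. The sum in \eqref{eq_main} is $O((\alpha L)^n)$ if $\alpha L>1$, and equals $n+2$ if $\alpha L=1$. Since $\gamma$ was arbitrary, \eqref{eq_rate} follows.\qed

\subsection{Proof of Theorem~\ref{thm_sharp}}\label{sec_proof_sharp}

(i) Take $\X=\R$, one action, and
\[
\Pt(x,a)=\delta_{Lx},\qquad\widehat\PP(x,a)=\delta_{Lx+\beps-\eps},\qquad r(x,a,y)=-\min\{M,L_r(|x|+|y|)\}.
\]
Then $U(0)=0$. The kernel $\delta_{Lx+\beps}$ is admissible, and started at $0$ it produces the path $X_t=\eps_t$. Hence $-V(0)$ is at least the series in \eqref{eq_exact}.

\medskip
For (ii) and (iii) we have $L>1$. We build two models on a Cantor set, both with $\widehat\PP=\Pt$.

\medskip
\emph{Step 1: The state space.}
Let $(\theta_k)_{k\ge1}$ be positive and nonincreasing with $\theta_1\le1/(8L)$. Put
\[
\ell_1:=\frac M{4L_r},\qquad\ell_{k+1}:=\theta_k\ell_k,\qquad c_k:=L\theta_k(1-4\theta_k)\le\frac18,\qquad
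\X:=\Big\{\sum_{k\ge1}\ell_k\sigma_k\ \Big|\ \sigma_k\in\{-1,1\}\Big\}.
\]
We have $\sum_{j>k}\ell_j\le2\theta_k\ell_k$. So if the digits of $x$ and $x'$ first differ at the index $k=:\kappa(x,x')$, then $|x-x'|\ge2\ell_k(1-2\theta_k)$. In particular, the digits $\sigma_k(x)$ are well defined and continuous. We set $\kappa(x,x):=\infty$. Since $c_j\ell_j=L(1-4\theta_j)\ell_{j+1}$ and $(\theta_j)$ is nonincreasing, we have for $x\ne x'$ and $k=\kappa(x,x')$
\begin{equation}\label{eq_cantor}
2\sum_{j\ge\max\{1,k-1\}}c_j\ell_j\le2L\big((1-4\theta_k)\ell_k+2\theta_k\ell_k\big)\le L|x-x'|.
\end{equation}

For $\zeta\in[-1,1]^\N$ let $\mu_\zeta$ be the law on $\X$ under which the digits are independent with means $\zeta_j$, and let $\mu:=\mu_0$. Coupling the digits separately gives
\begin{equation}\label{eq_coupling}
d_{W_1}(\mu_\zeta,\mu_{\zeta'})\le\sum_j\ell_j|\zeta_j-\zeta_j'|.
\end{equation}
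If $\sum_j\zeta_j^2<\infty$, then the martingale $\prod_{j\le N}(1+\zeta_j\sigma_j)$ converges in $L^2(\mu)$. Its limit is the density of $\mu_\zeta$, and has squared norm $\prod_j(1+\zeta_j^2)$.

\medskip
\emph{Step 2: The two models.}
In both models $\Pt(x,a):=\mu_{\zeta(x,a)}$.

In Model~I there is a single action, and
\[
\zeta_j(x,a):=c_j\sigma_{j+1}(x),\qquad r(x,a,y):=L_rx,\qquad b_1:=L_r\ell_1,\qquad b_{k+1}:=L_r\ell_{k+1}+\alpha c_kb_k.
\]
In Model~II the action set is $A:=\X$, and
\begin{gather*}
\zeta_j(x,a):=-2c_j\mathbf 1_{\{\kappa(x,a)=j+1\}},\qquad
r(x,a,y):=\sum_kb_k\sigma_k(a)-4b_1\mathbf 1_{\{\kappa(x,a)=1\}},\\
b_1:=L_r\ell_1/4,\qquad b_{k+1}:=\alpha c_k(1-L\theta_k)b_k.
\end{gather*}
In both cases $\sum_kb_k<\infty$, and in Model~II we have $\sum_kb_k\le2b_1$. Both rewards are continuous, have oscillation at most $M$, and are $L_r$-Lipschitz in $x$. In Model~II the last property holds because $|x-x'|\ge\ell_1$ when $\kappa(x,x')=1$.

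In both models, $\zeta_j(x,a)$ depends on $x$ only through its first $j+1$ digits, and it ranges over an interval of length $2c_j$. By \eqref{eq_cantor} and \eqref{eq_coupling}, the kernel is therefore $L$-Lipschitz in $x$. The kernel of Model~II is symmetric in $(x,a)$, so it is jointly continuous. Thus the standing assumptions hold.

\medskip
\emph{Step 3: The value functions.}
We claim that $U=v:=\sum_kb_k\sigma_k$ in both models. It suffices to check that $\T v=v$. In Model~I,
\[
\T v(x)=L_rx+\alpha\sum_kb_kc_k\sigma_{k+1}(x)=v(x).
\]
In Model~II we evaluate $r+\alpha\int v\D\Pt(x,a)$ for each action $a$.
\begin{itemize}
\item If $a=x$, it equals $v(x)$.
\item If $\kappa(x,a)=1$, it equals $v(a)-4b_1\le v(x)$.
\item If $2\le k:=\kappa(x,a)<\infty$, it equals $v(a)-2\alpha c_{k-1}b_{k-1}$. This is again at most $v(x)$. Indeed, $b_{j+1}\le L\theta_{k-1}b_j$ for $j\ge k$, and so
\[
v(a)-v(x)\le2\sum_{j\ge k}b_j\le\frac{2b_k}{1-L\theta_{k-1}}=2\alpha c_{k-1}b_{k-1}.
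\]
\end{itemize}
This proves the claim.

\medskip
\emph{Step 4: A lower bound.}
Let $2\ell_k\le\eps$ and fix any policy. Modify the first transition by setting the $k$-th digit of $X_1$ to $-1$, and follow the true kernel afterwards. No point is moved by more than $2\ell_k$, so this is admissible for every $q$. The reward does not depend on $y$, and the mean of $U(X_1)$ drops by $b_k(1+\zeta_k)\ge b_k/2$. The expected discounted reward from time $1$ onwards, given $X_1$, is at most $\alpha U(X_1)$. Therefore
\begin{equation}\label{eq_lower1}
U(x)-V(x)\ge\alpha b_k/2\qquad\text{for all }x\in\X.
\end{equation}
For small $\eps$, define $k=k(\eps)$ by $2\ell_k\le\eps<2\ell_{k-1}$. Then $\ell_k\ge\theta_{k-1}\eps/2$. In both models the recursion for $b_k$ now gives
\begin{equation}\label{eq_lower2}
U(x)-V(x)\ge\frac{\alpha L_r}{16}\,\theta_{k-1}\,\eps\prod_{i=1}^{k-1}\big(\alpha L(1-4\theta_i)(1-L\theta_i)\big).
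\end{equation}

\medskip
\emph{Step 5: Proof of (ii).}
Below, $\gamma\in(0,1/(8L)]$ is a sufficiently small constant. Let first $\alpha L>1$.

If $s\le2$, take Model~I with $\theta_k=\gamma/(\sqrt k\log(k+2))$. For small $\gamma$ we have $\prod_k(1+c_k^2)\le\rho^2$. Since there is only one action, Assumption~\ref{asu_l2} holds.

If $s>2$, take Model~II with $\theta_k=\gamma k^{-1/s}$. Every density is either $1$ or of the form $1-2c_j\sigma_j$, so Assumption~\ref{asu_l2}(i) holds for small $\gamma$. As $2c_j\le\frac12j^{-1/s}$, the ball of radius $\eta$ around $1$ contains all these densities, except possibly those with $j<(2\eta)^{-s}$. Hence one ball suffices if $\eta\ge1/2$. Otherwise at most $2(2\eta)^{-s}\le\eta^{-s}$ balls suffice. So Assumption~\ref{asu_l2}(ii) holds too.

In both cases $\log(1/\ell_k)=(1/s_*+o(1))\,k\log k$, which gives $k(\eps)=(s_*+o(1))\Lambda(\eps)$. Moreover, $\theta_i\to0$ and $\log\theta_{k-1}=o(k)$. Thus the right-hand side of \eqref{eq_lower2} equals $\eps(\alpha L)^{(1+o(1))k(\eps)}$, which is the asserted lower bound. The matching upper bound is \eqref{eq_rate}.

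If $\alpha L=1$, take Model~I with $\theta_k=\gamma k^{-2}$. Assumption~\ref{asu_l2} holds as before. We have
\[
\frac{b_{k+1}}{\ell_{k+1}}=L_r+(1-4\theta_k)\frac{b_k}{\ell_k},\qquad\text{and hence}\qquad\frac{b_k}{\ell_k}\ge kL_r\prod_{i\ge1}(1-4\theta_i),
\]
where the product is positive. Along $\eps=2\ell_k$ we have $\Lambda(\eps)=(2+o(1))k$. The claim now follows from \eqref{eq_lower1}.

\medskip
\emph{Step 6: Proof of (iii).}
Take Model~II with $\theta_k=\gamma$ for all $k$. Choose $\gamma$ so small that $1+2L\gamma\le\rho$ and $\chi:=\alpha L(1-4\gamma)(1-L\gamma)>1$. Then all densities are bounded by $\rho$, and $k(\eps)=\log(1/\eps)/\log(1/\gamma)+O(1)$. By \eqref{eq_lower2}, $\Delta$ is at least a constant multiple of $\eps^{\beta_0}$, where $\beta_0:=1-\log\chi/\log(1/\gamma)<1$. Every $\beta\in(\beta_0,1)$ has the required property.\qed

\end{document}
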